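# Exact lower bounds for weighted nearest neighbor classifiers on block-missing data with high-dimensional Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrative nearest neighbor (INN) classifier of Yu and Hou lets complete and incomplete samples vote, with nonnegative weights computed from their distances to the test point. We determine the smallest limiting error of all classifiers of this form when the sample size is proportional to the dimension. We assume equally likely classes, modalities missing completely at random, and features consisting of an arbitrary low-dimensional signal and isotropic Gaussian noise. For spherical Gaussian classes, no such classifier beats a linear rule trained on one third of the samples. With a single modality the factor one third is exact, and the triangular weights of INN are optimal. With several missing patterns, INN with non-random tuning parameters is optimal among rules favoring closer samples only if one pattern alone suffices. We construct examples in which every such tuning of INN has error arbitrarily close to 1/2, while triangular weights centered within each pattern have error arbitrarily close to zero.

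**Keywords:** Block-missing, classification, high-dimensional asymptotics, lower bound, nearest neighbor

## 1 Introduction

Biomedical studies often measure several modalities, and many subjects lack some of them entirely. The training samples then fall into groups according to their missing patterns. A nearest neighbor classifier for such data must decide how to weight the samples within a group, and how to weight the groups against each other.

Yu and Hou [1] settle both questions with one convex program, extending the $k^*$-NN classifier of Anava and Levy [2]. Their INN weights decrease linearly with distance, like those of Dudani [3], and each missing pattern is charged an additive offset. Their theory requires training samples close to the test point. Their simulations, however, use 40 to 180 features and 100 to 160 training samples, so that no training sample is close. We ask how much better weights could achieve in this regime.

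Optimal weights are well understood in fixed dimension. Samworth [4] found the asymptotically optimal nonnegative weights for complete data. Their advantage over unweighted $k$-NN fades as the dimension increases. Sell, Berrett and Cannings [5] obtained minimax rates for classification with missing features. In both papers the dimension is fixed while the sample size diverges.

Other regimes have also been studied. Hall, Marron and Neeman [6] and Hall, Pittelkow and Ghosh [7] considered small samples in growing dimension. Zavatone-Veth and Pehlevan [8] analyzed kernel smoothing with exponentially many samples. In the proportional regime, Liao, Couillet and Mahoney [9] showed that an entrywise transformation of inner products affects spectral clustering through its first Hermite coefficients and its norm. A similar ratio appears below. To our knowledge, the optimal error of weighted nearest neighbor classifiers in the proportional regime has not been determined, even for complete data.

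In this paper we determine it for every collection of missing patterns, under the assumptions of Section 2.1. The weights may be arbitrary nonnegative functions of all the distances to the test point. We also find the optimal error when the distances and labels may be used in any way. We then compare INN with these limits for spherical Gaussian classes. Its weight profile within a group cannot be improved, but its way of combining groups can lose almost all the information.

Section 2 gives the setting and a classifier that attains the bound. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix. We write $x_+=\max(x,0)$ and $\operatorname{sign}(0)=1$. The variable $G$ is standard normal, with density $\phi$ and distribution function $\Phi$. The noncentral chi-square law with $d$ degrees of freedom and noncentrality $\lambda$ is $\chi^2_d(\lambda)$.

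## 2 Statistical setting and methodology

### 2.1 Statistical setting

The label is $y\in\{-1,1\}$. Modality $k\le K$ has $p_k$ features, and $p=\sum_kp_k$. The missing patterns are distinct nonempty sets $\mathcal S_1,\dots,\mathcal S_M$ with union $\{1,\dots,K\}$. Group $m$ is a fixed index set $I_m$ of size $n_m$. Its samples reveal their labels and the modalities in $\mathcal S_m$. The test point $(\mathbf x_0,y_0)$ has all modalities. We let $p\to\infty$ with the patterns fixed, and assume the following.

**A1.** Before modalities are deleted, the training samples and the test point are independent and identically distributed. Moreover, $p_k/p\to\pi_k>0$ and $n_m/p\to\nu_m\in(0,\infty)$.

**A2.** $\mathbb P(y=1)=1/2$. In some orthonormal basis, modality $k$ equals $(W_k,Z_k)$, where $W_k\in\mathbb R^r$ and $Z_k\sim N(0,\mathbf I_{p_k-r})$. The law of $(y,W)$, where $W=(W_1,\dots,W_K)$, does not depend on $p$ and has finite fourth moments. The $Z_k$ are independent of each other and of $(y,W)$.

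The *Gaussian model* is the case $\mathbf x\mid y\sim N(y\boldsymbol\mu,\mathbf I_p)$, where $\boldsymbol\mu\ne0$ has $k$th block $\boldsymbol\mu_k$ with fixed squared norm $\theta_k$. Up to scale, Examples 1, 7 and 8 of [1] use this feature distribution.

Put $\pi(\mathcal S)=\sum_{k\in\mathcal S}\pi_k$ and
$$v_m=\pi(\mathcal S_m)/\nu_m,\qquad \mathbf V=\operatorname{diag}(v_1,\dots,v_M).$$
Thus $v_m$ is the limiting number of observed features per sample in group $m$. For $i\in I_m$, let $D_i=\|\mathbf x_{i,\mathcal S_m}-\mathbf x_{0,\mathcal S_m}\|_2^2$. We compare four nested classes of classifiers.

- $\mathcal D$ contains all functions of the pairs $(y_i,D_i)$. It includes rules that use the labels to choose the number of neighbors, such as [10].
- $\mathcal N$ contains the votes $\operatorname{sign}(\sum_i\omega_iy_i)$, where $\boldsymbol\omega\ge0$ is any function of the vector of distances.
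- $\mathcal N_+$ contains the members of $\mathcal N$ whose weights are nonincreasing in $D_i$ within each group.
- $\mathcal I$ contains the INN classifiers with non-random parameters $\tilde L>0$ and $\tilde\tau_m\ge0$. By the algorithm in [1], their weights are proportional to
$$\omega_i=(\lambda-\tilde L\sqrt{D_i}-\tilde\tau_m)_+,\quad i\in I_m,\qquad\text{where $\lambda$ solves }\sum_i\omega_i^2=1.\tag{1}$$

For a class $\mathcal C$, let $R_p(\mathcal C)$ be the infimum of the misclassification probability, taken over both the training data and the test point. The classifier, including its parameters, may be chosen with full knowledge of the distribution.

### 2.2 Method

Let $\bar D_m$ be the mean of the $D_i$ in group $m$. For $\mathbf b\in\mathbb R^M$, the *centered classifier* uses the weights
$$\omega_i=\frac{\{b_m(\bar D_m-D_i)\}_+}{n_m},\qquad i\in I_m.\tag{2}$$
If $b_m>0$, roughly the nearer half of group $m$ votes. If $b_m<0$, the farther half votes. INN changes the influence of a group by moving its cutoff. The centered classifier keeps the cutoff at the group mean and changes the slope.

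## 3 Theoretical study

Assumptions A1 and A2 hold throughout. We first describe the information in the distances, then derive the lower bounds, and finally study INN. If the test point has signal $W_0=w$, define
$$T_m=-\tfrac12\,\mathbb E\big[y\,\|W_{\mathcal S_m}-w_{\mathcal S_m}\|_2^2\big].$$
Since $\mathbb Ey=0$, the vector $\mathbf T=(T_1,\dots,T_M)^T$ is an affine function of $W_0$.

Put $d_m=\sum_{k\in\mathcal S_m}(p_k-r)$ and $\sigma_m=\sqrt{6d_m}$. The *auxiliary model* is generated in three steps.

1. Draw independent $\rho_k\sim\chi^2_{p_k-r}$, and put $\rho^{[m]}=\sum_{k\in\mathcal S_m}\rho_k$.
2. Given $\rho$, draw independent $D_i\sim\chi^2_{d_m}(\rho^{[m]})$ for $i\in I_m$. Put
$$U_i=(d_m+\rho^{[m]}-D_i)/\sigma_m,\qquad e_i=2U_i/\sigma_m.$$
3. Draw $(y_0,W_0)$ independently from its law. Given all of the above, draw independent labels with $\mathbb Ey_i=\tanh(T_me_i)$ for $i\in I_m$.

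**Proposition 1.** *The total variation distance between the laws of $(y_0,W_0,(y_i,D_i)_i)$ in the true and auxiliary models tends to zero.*

Because the approximation is in total variation, it applies to all classifiers in $\mathcal D$ simultaneously. Let $\xi$ be a fair random sign, with $\xi$, $G$ and $(y_0,W_0)$ independent, and define
$$\mathcal E(\mathbf b,a)=\mathbb P\{y_0(\mathbf b^T\mathbf T+G+a\xi)<0\}.$$

**Theorem 1.**

*(a) $R_p(\mathcal D)$ converges to the Bayes error for predicting $y_0$ from $\mathbf T$ plus independent $N(0,\frac32\mathbf V)$ noise.*

*(b) We have*
$$R_p(\mathcal N)\to\inf\{\mathcal E(\mathbf b,a):3\mathbf b^T\mathbf V\mathbf b=1,\ a\ge0\}.$$
*The same holds for $\mathcal N_+$ with the added constraint $\mathbf b\ge0$.*

*(c) If $3\mathbf b^T\mathbf V\mathbf b=1$, the classifier (2), with $a\ge0$ added to the weight of the nearest sample in group 1, has limiting error $\mathcal E(\mathbf b,a)$.*

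A weighted vote therefore behaves at best like a linear rule applied to $\mathbf T+N(0,3\mathbf V)$, with a randomized threshold. Nearest neighbor methods lose their nonparametric flexibility in this regime. For instance, if the two classes share the mean and the mean squared norm of every modality, then $\mathbf T=0$ and every classifier in $\mathcal D$ has limiting error $1/2$.

For the Gaussian model, define $u_m=\sum_{k\in\mathcal S_m}\theta_k$, $\Theta_{ml}=\sum_{k\in\mathcal S_m\cap\mathcal S_l}\theta_k$, and
$$\Delta(\gamma)=\sqrt{\mathbf u^T(\boldsymbol\Theta+\gamma\mathbf V)^{-1}\mathbf u},\qquad \Delta_+=\max_{\mathbf b\ge0,\,\mathbf b\ne0}\frac{\mathbf b^T\mathbf u}{\sqrt{\mathbf b^T(\boldsymbol\Theta+3\mathbf V)\mathbf b}}.$$
A *mean-difference rule* is $\operatorname{sign}(\sum_k\beta_k\hat{\boldsymbol\mu}_k^T\mathbf x_{0,k})$, where the $\beta_k$ are constants and $\hat{\boldsymbol\mu}_k$ averages $y_i\mathbf x_{i,k}$ over the samples that have modality $k$.

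**Theorem 2.** *Consider the Gaussian model.*

*(a) The limits of $R_p(\mathcal D)$, $R_p(\mathcal N)$ and $R_p(\mathcal N_+)$ are, respectively,*
$$\Phi(-\Delta(3/2)),\qquad\Phi(-\Delta(3)),\qquad\Phi(-\Delta_+).$$
*The classifier (2) attains the second with $\mathbf b=(\boldsymbol\Theta+3\mathbf V)^{-1}\mathbf u$, and the third with a maximizer in $\Delta_+$.*

*(b) Some mean-difference rule trained on one third of each group has limiting error at most $\Phi(-\Delta(3))$. Equality holds if $K=1$.*

*(c) If $M=1$ and $k/n_1\to q\in(0,1)$, unweighted $k$-NN has limiting error $\Phi(-\Delta(\gamma_q))$, where $\gamma_q=3q/\{2\phi(\Phi^{-1}(q))^2\}$.*

For $K=1$ the mean-difference rule is minimax over the direction of $\boldsymbol\mu$, as recalled in the Appendix. The sample efficiency of the best weighted nearest neighbor classifier is then exactly $1/3$. Using distances costs a factor $3/2$, because the uninformative term $\|\mathbf x_i\|_2^2$ contributes one third of the variance of $D_i$. Nonnegativity of the weights costs a further factor 2.

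Numerically, the minimum of $\gamma_q$ is about $3.70$, at $q\approx0.27$. The same optimization underlies Kelley's 27% rule [11]. Thus $k$-NN needs about 23% more samples than the optimal weights, a gain that is not visible in the fixed-dimension theory [4] as the dimension grows.

We now turn to INN. Let $\psi(t)=\mathbb E(t+G)_+^2$, and let $\mathbf H$ be a centered normal vector with covariances
$$\Sigma_{ml}=\pi(\mathcal S_m\cap\mathcal S_l)/\sqrt{\pi(\mathcal S_m)\pi(\mathcal S_l)}.$$

**Proposition 2.** *Every sequence of classifiers in $\mathcal I$ has a subsequence whose error converges either to $1/2$ or to $\mathbb E\,\mathcal E(\mathbf b(\mathbf H),0)$. Here, for some nonempty set $\mathcal M$ of groups, real numbers $s_m$ and $\kappa>0$,*
$$b_m=\nu_m\Phi(t_m)\sqrt{\frac{2}{3\kappa\,\pi(\mathcal S_m)}},\qquad t_m=t-s_m-\frac{H_m}{\sqrt3}\qquad(m\in\mathcal M),\tag{3}$$
*$b_m=0$ for $m\notin\mathcal M$, and $t$ solves*
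$$\sum_{m\in\mathcal M}\nu_m\psi(t_m)=\kappa.\tag{4}$$

The variable $H_m$ is the fluctuation of the norm of the test point on pattern $m$. It shifts all distances in group $m$ together, and a fixed offset cannot cancel it. Let $\Delta_m=u_m/\sqrt{u_m+3v_m}$ and $\Delta_0=\max_m\Delta_m$. By Theorem 2, $\Phi(-\Delta_0)$ is the best limiting error of a weighted vote that discards all groups but one.

**Theorem 3.** *Consider the Gaussian model with all $u_m>0$.*

*(a) INN can attain the limiting error $\Phi(-\Delta_0)$. For $M=1$, the choice $\tilde L=\sqrt{8/(3n_1)}$ is asymptotically optimal in $\mathcal N$.*

*(b) If $\Delta_+>\Delta_0$, then $\liminf R_p(\mathcal I)>\Phi(-\Delta_+)$. Hence INN is asymptotically optimal in $\mathcal N_+$ if and only if $\Delta_+=\Delta_0$.*

*(c) If any two of the $\nu_m$ differ by a factor of at least $\Lambda\ge2$, then*
$$\liminf_{p\to\infty}R_p(\mathcal I)\ge\Phi(-\Delta_0)-C(\log\Lambda)^{-1/4},$$
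*where $C$ depends only on the patterns, the $\pi_k$ and the $\theta_k$.*

By part (c), the gain of INN from integration vanishes as the group sizes become more unequal. The next result shows that the loss can be almost total.

**Corollary 1.** *For every $\epsilon>0$ there is a Gaussian model, with the first modality always observed and a positive fraction of complete samples, in which $\liminf R_p(\mathcal I)\ge1/2-\epsilon$ while the classifier (2), for some $\mathbf b\ge0$, has limiting error at most $\epsilon$.*

## 4 Examples

**Example 1.** Example 1 of [1], with data missing completely at random, has two modalities with 20 features each and $\theta_1=\theta_2=0.8$. On average it has 40 complete and 60 incomplete samples, so $(v_1,v_2)=(1,1/3)$. Table 1 evaluates our limits at these values.

**Table 1.** Limiting errors, multiplied by 100. These are values of the formulas, not simulation results.

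| Classifier | Error |
|---|---|
| Best weighted vote of the complete samples | 22.8 |
| Best weighted vote of all samples | 19.8 |
| Best function of distances and labels | 16.3 |
| Best mean-difference rule | 14.4 |
| Bayes classifier | 10.3 |

By Theorem 3(b), INN stays strictly above the second row. Now let the number of incomplete samples grow, so that $v_2\to0$. The best limiting error of INN tends to 18.6%, while that of the centered classifier tends to 16.3%.

**Example 2.** Take the patterns $\{1,2\}$, $\{1,3\}$ and $\{1\}$, with all $\theta_k=1$ and all $v_m=v$. The optimal $\mathbf b$ is proportional to $(1+6v,\,1+6v,\,3v-1)$. For $v<1/3$, the optimal classifier lets the *farthest* samples of the third group vote. This corrects for counting the first modality twice in the other groups.

## 5 Concluding remarks

Under A1 and A2, the weights (2), with at most one weight increased, exhaust the possible improvement of INN among nonnegative weights computed from distances. For spherical Gaussian classes that improvement is zero with one missing pattern, and it can be almost $1/2$ with several.

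The results have limits. They do not cover weights that use distances between training samples, correlated noise, or missingness not at random. They also do not cover parameters selected by validating classifiers built on the same training set, as in the experiments of [1], since such parameters depend on the training data. The factor 2 relies on random class counts: if each group is exactly balanced by design, a constant can be added to its weights at no cost. Finally, the bound in Theorem 3(c) decays slowly, so Corollary 1 uses extremely unequal groups.

## References

1. Yu G and Hou S. Integrative nearest neighbor classifier for block-missing multi-modality data. *Stat Methods Med Res* 2022. DOI: 10.1177/09622802221084596.
2. Anava O and Levy K. k*-nearest neighbors: from global to local. In: *NeurIPS*, 2016.
3. Dudani SA. The distance-weighted k-nearest-neighbor rule. *IEEE Trans Syst Man Cybern* 1976; 6: 325–327.
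4. Samworth RJ. Optimal weighted nearest neighbour classifiers. *Ann Stat* 2012; 40: 2733–2763.
5. Sell T, Berrett TB and Cannings TI. Nonparametric classification with missing data. *Ann Stat* 2024; 52: 1178–1200.
6. Hall P, Marron JS and Neeman A. Geometric representation of high dimension, low sample size data. *J R Stat Soc B* 2005; 67: 427–444.
7. Hall P, Pittelkow Y and Ghosh M. Theoretical measures of relative performance of classifiers for high dimensional data with small sample sizes. *J R Stat Soc B* 2008; 70: 159–173.
8. Zavatone-Veth JA and Pehlevan C. Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769, 2024.
9. Liao Z, Couillet R and Mahoney MW. Sparse quantized spectral clustering. In: *ICLR*, 2021.
10. Balsubramani A, Dasgupta S, Freund Y and Moran S. An adaptive nearest neighbor rule for classification. In: *NeurIPS*, 2019.
11. Kelley TL. The selection of upper and lower groups for the validation of test items. *J Educ Psychol* 1939; 30: 17–24.
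12. van der Vaart AW. *Asymptotic statistics*. Cambridge University Press, 1998.
13. Servedio RA. Every linear threshold function has a low-weight approximator. *Comput Complex* 2007; 16: 180–209.
14. Erdős P. On a lemma of Littlewood and Offord. *Bull Am Math Soc* 1945; 51: 898–902.
15. Raudys Š and Young DM. Results in statistical discriminant analysis: a review of the former Soviet Union literature. *J Multivar Anal* 2004; 89: 1–35.

## Appendix

**Lemma 1.** *Let $d\to\infty$, $\lambda/d\to1$, $\beta=d+\lambda+O(1)$, $\sigma=\sqrt{6d}$ and $B\sim\chi^2_d(\lambda)$. Let $A$ be independent of $B$, with a fixed law and $\mathbb EA^2<\infty$. Let $f$ and $f_A$ be the densities of $(\beta-B)/\sigma$ and $(\beta-B-A)/\sigma$. Then, in $L^2(dx)$,*
$$\sqrt f\to\sqrt\phi,\qquad\sigma(\sqrt{f_A}-\sqrt f)\to-\tfrac12\,\mathbb E[A]\,x\sqrt{\phi(x)}.$$

**Proof.** The characteristic function of $f$ converges to $e^{-t^2/2}$. For $d\ge8$ its modulus is at most $(1+2t^2/(3d))^{-d/4}\le(1+t^2/12)^{-2}$. By Fourier inversion, $f\to\phi$ and $f'\to\phi'$ uniformly. Scheffé's lemma gives the first claim.

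Write $B$ as the sum of $B'\sim\chi^2_{d-1}$ and an independent variable. The location score of an independent sum is the conditional expectation of the score of one summand. By Jensen's inequality,
$$\int(f'/f)^4f\le\sigma^4\,\mathbb E\Big(\frac{d-3-B'}{2B'}\Big)^4=O(1),$$
where we used $\mathbb E(d-3-B')^8=O(d^4)$ and $\mathbb E(B')^{-8}=O(d^{-8})$. By the Cauchy–Schwarz inequality, the tails of $\int f'^2/f$ are uniformly small. Hence $g=\sqrt f$ satisfies $g'\to h$ in $L^2$, where $h(x)=-x\sqrt{\phi(x)}/2$.

Let $\|\cdot\|_A$ be the $L^2$ norm over $A$, so that $\sqrt{f_A(x)}=\|g(x+A/\sigma)\|_A$. Continuity of translations in $L^2$ and dominated convergence give
$$\sigma\{g(x+A/\sigma)-g(x)\}=A\int_0^1g'(x+zA/\sigma)\,dz\to Ah(x)$$
in $L^2(dx\otimes d\mathbb P)$. By the triangle inequality, it remains to consider
$$\sigma\{\|g(x)+Ah(x)/\sigma\|_A-g(x)\}.$$
Its absolute value is at most $\|A\|_A|h(x)|$. It converges pointwise to $\mathbb E[A]h(x)$, because $g(x)\to\sqrt{\phi(x)}>0$. Dominated convergence completes the proof. ∎

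**Proof of Proposition 1.** For $W_0=w$, put $a_k=\mathbb E\|W_k-w_k\|_2^2$ and $a^{[m]}=\sum_{k\in\mathcal S_m}a_k$. In the true model define $\rho_k=\|Z_{0,k}\|_2^2+a_k$. The $\chi^2_d$ density is unimodal and its maximum tends to zero, so a fixed shift changes it by $o(1)$ in total variation. Hence the laws of $(y_0,W_0,\rho)$ in the two models are asymptotically equal in total variation. By bounded convergence, it suffices to compare the conditional laws of $(y_i,D_i)_i$ for fixed $w$ and any deterministic sequence with $\rho_k/p_k\to1$.

In the true conditional law the pairs are independent. For $i\in I_m$ we have $D_i=A_i+B_i$, where $A_i=\|W_{i,\mathcal S_m}-w_{\mathcal S_m}\|_2^2$ and $B_i\sim\chi^2_{d_m}(\rho^{[m]}-a^{[m]})$ is independent of $(y_i,A_i)$. Moreover,
$$\mathbb E[A_i\mid y_i=y]=a^{[m]}-2yT_m.$$

Let $Q$ be the law under which the labels are fair signs, $D_i\sim\chi^2_{d_m}(\rho^{[m]})$, and all these variables are independent. Under $Q$ we can write $D_i=A_i'+B_i$, where $A_i'$ is an independent $\chi^2_{2N}$ variable with $N\sim\text{Poisson}(a^{[m]}/2)$. Its mean is $a^{[m]}$.

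Let $f_y$ be the true density of $U_i$ given $y_i=y$, and $f_Q$ its density under $Q$. Apply Lemma 1 to both and subtract. This gives
$$\sigma_m(\sqrt{f_y}-\sqrt{f_Q})\to yT_m\,x\sqrt\phi\quad\text{in }L^2.$$
Also $x\sqrt{f_Q}\to x\sqrt\phi$ in $L^2$, since $\sqrt{f_Q}\to\sqrt\phi$ and $\int x^2f_Q\to1$. Therefore
$$\zeta_i:=\sqrt{f_{y_i}(U_i)/f_Q(U_i)}-1=\tfrac12T_my_ie_i+r_i,\qquad\sum_{i\in I_m}\mathbb E_Qr_i^2\to0.$$

We now use the standard expansion for local asymptotic normality [12, Theorem 7.2]. Under $Q$ we have $\sum_{I_m}e_i^2\to2/(3v_m)$ in $L^1$ and $\max|e_i|\to0$ in probability. Hence $\sum_{I_m}\zeta_i^2\to T_m^2/(6v_m)$ in $L^1$ and $\max|\zeta_i|\to0$ in probability. Since $\mathbb E_Q(1+\zeta_i)^2=1$, we have $\mathbb E_Qr_i=-\frac12\mathbb E_Q\zeta_i^2$. It follows that $\sum_{I_m}r_i\to-T_m^2/(12v_m)$ in probability. The true log likelihood ratio with respect to $Q$ is thus
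$$2\sum_i\log(1+\zeta_i)=\sum_m\Big(T_m\Xi_m-\frac{T_m^2}{3v_m}\Big)+o_Q(1),\qquad\Xi_m=\sum_{i\in I_m}y_ie_i.$$
The auxiliary log likelihood ratio is
$$\sum_m\Big(T_m\Xi_m-\sum_{i\in I_m}\log\cosh(T_me_i)\Big),\tag{5}$$
which has the same expansion. Under $Q$, $\boldsymbol\Xi$ converges in law to $N(0,\frac23\mathbf V^{-1})$. Both likelihood ratios have mean one and converge in law to a variable of mean one, so they are uniformly integrable. Their difference tends to zero in probability, and hence in $L^1(Q)$. ∎

**Conventions.** From now on we study classifiers in $\mathcal D$ in the auxiliary model. When $\rho_k/p_k\to1$, every moment of $U_i$ converges to that of $G$. Consequently, in probability,

- $p^{-1/8}\max_i|U_i|\to0$;
- in each group, the empirical law of the $U_i$ converges to $N(0,1)$, together with its moments.

Passing to almost surely convergent subsequences, we condition on $(\rho,D)$ and treat these properties as deterministic. Fatou's lemma or bounded convergence then removes the conditioning. We also use the following fact.

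**(F)** If $\sum_{i\in J}e_i^2\to0$, the labels in $J$ can be replaced by independent fair signs at total variation cost $o(1)$.

Indeed, given $W_0$, the squared Hellinger distance is $O(\|\mathbf T\|_2^2\sum_Je_i^2)$.

**Lemma 2.** *Let $\boldsymbol\omega$ depend only on $(\rho,D)$, with $\|\boldsymbol\omega\|_2\to1$ and $\max|\omega_i|\to0$. Put $b_m=\sum_{i\in I_m}\omega_ie_i$. Given $W_0$, the Kolmogorov distance between the law of $\sum\omega_iy_i$ and $N(\mathbf b^T\mathbf T,1)$ tends to zero. If $\boldsymbol\omega\ge0$, then $3\mathbf b^T\mathbf V\mathbf b\le1+o(1)$.*

**Proof.** We have $|\tanh x-x|\le|x|^3$, $\max|e_i|\to0$ and $\sum e_i^2=O(1)$. So the sum has mean $\mathbf b^T\mathbf T+o(1)$ and variance $1+o(1)$, and the Berry–Esseen theorem applies. If $\boldsymbol\omega\ge0$, the Cauchy–Schwarz inequality gives
$$b_m^2\le\sum_{I_m}\omega_i^2\cdot\max\Big\{\sum_{I_m}(e_i)_+^2,\sum_{I_m}(-e_i)_+^2\Big\}=\frac{1+o(1)}{3v_m}\sum_{I_m}\omega_i^2.$$
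Multiply by $3v_m$ and sum over $m$. ∎

**Proof of Theorem 1.** *(a)* Let $L_p$ be the exponential of (5). Given $(\rho,D)$, every classifier has error at least
$$\mathbb E_{\rm fair}\min_{y=\pm1}\mathbb E_{(y_0,W_0)}[1\{y_0=y\}L_p],$$
where the outer expectation is over fair labels. By Skorokhod's representation we may let $\boldsymbol\Xi$ converge almost surely to a $N(0,\frac23\mathbf V^{-1})$ vector. Then $L_p$ converges to the likelihood ratio of $N(\mathbf T,\frac32\mathbf V)$ against $N(0,\frac32\mathbf V)$, evaluated at $\frac32\mathbf V\boldsymbol\Xi$. Two applications of Fatou's lemma give the lower bound.

For attainment, put $\hat T_m=(2n_m)^{-1}\sum_{I_m}y_i(\bar D_m-D_i)$. The group means of $U_i$ tend to zero and $\sum_{I_m}y_i=O_P(\sqrt p)$, so $\hat{\mathbf T}=\frac32\mathbf V\boldsymbol\Xi+o_P(1)$. By Lemma 2 and the Cramér–Wold device, its law given $W_0$ tends to $N(\mathbf T,\frac32\mathbf V)$. Apply the limiting Bayes rule to $\hat{\mathbf T}$. This rule is the sign of a Gaussian convolution, which is real analytic. It is therefore constant or almost everywhere continuous, and the errors converge.

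*(c)* The weights (2) satisfy $\max\omega_i\to0$, $\|\boldsymbol\omega\|_2^2\to3\mathbf b^T\mathbf V\mathbf b=1$ and $\sum_{I_m}\omega_ie_i\to2\,\mathbb E[(b_mG)_+G]=b_m$. Apply (F) to the sample with the added weight and Lemma 2 to the others.

*(b)* Let $\mathcal E^*$ be the stated infimum. By (c), only the lower bound remains. Letting $a\to\infty$ shows that $\mathcal E^*\le1/2=\mathcal E(0,a)$. For $0<c<1$, the variable $(G+a\xi)/c$ has the law of $G$ plus an independent symmetric variable. Hence $\mathcal E(c\mathbf b,a)$ is an average of values $\mathcal E(\mathbf b,a')$. It follows that $\mathcal E\ge\mathcal E^*$ whenever $3\mathbf b^T\mathbf V\mathbf b\le1$. Also, $\mathcal E$ is Lipschitz in $\mathbf b$ uniformly in $a$, because $\mathbb E\|\mathbf T\|_2<\infty$.

Take any weights $\boldsymbol\omega\ge0$. We separate large and small weights, as is customary for threshold functions [13]. Let $J$ index the $\lfloor\sqrt p\rfloor$ largest weights, let $\omega_*$ be the smallest of these, and put $s^2=\sum_{i\notin J}\omega_i^2$. Since $\sum_Je_i^2=o(p^{-1/4})$, by (F) we may take the labels in $J$ to be fair. Then $S=\sum_J\omega_iy_i$ is symmetric and independent of $(y_0,W_0)$ and the other labels. If $s=0$, the error is $1/2$. Otherwise there are two cases.

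*Case 1: $\omega_*\le p^{-1/16}s$.* Apply Lemma 2 to the weights $\omega_i/s$, $i\notin J$. The error is
$$\mathbb E\,\mathcal E(\mathbf b,|S|/s)+o(1)\ge\mathcal E^*-o(1).$$

*Case 2: $\omega_*>p^{-1/16}s$.* Given $W_0$, the sum over $i\notin J$ has second moment $O(s^2)$. Its absolute value is therefore below $p^{1/8}\omega_*$ with probability $1-o(1)$. By Erdős's theorem [14], a sum of $|J|$ fair signs with coefficients at least $\omega_*$ falls in any open interval of length $2\omega_*$ with probability at most $|J|^{-1/2}$. Hence $\mathbb P(|S|\le p^{1/8}\omega_*)=O(p^{-1/8})$. The vote equals $\operatorname{sign}S$ with probability $1-o(1)$, so the error is $1/2+o(1)$.

For $\mathcal N_+$, the weights and the $e_i$ are similarly ordered on $I_m\setminus J$. The mean $\bar e$ of the $e_i$ on this set is $o(p^{-1/2})$. In Case 1, Chebyshev's sum inequality gives $b_m\ge-|\bar e|\sqrt{n_m}=-o(1)$. The same argument then applies with $\mathbf b\ge0$. ∎

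**Proof of Theorem 2.** *(a)* Here $r=1$ and $W_k\mid y\sim N(y\sqrt{\theta_k},1)$, independently over $k$. Hence $T_m=\sum_{k\in\mathcal S_m}\sqrt{\theta_k}W_{0,k}$ and $\mathbf T\mid y_0\sim N(y_0\mathbf u,\boldsymbol\Theta)$. Theorem 1(a) gives the first limit. Next,
$$\mathcal E(\mathbf b,0)=\Phi(-z(\mathbf b)),\qquad z(\mathbf b)=\frac{\mathbf b^T\mathbf u}{\sqrt{\mathbf b^T\boldsymbol\Theta\mathbf b+1}},\tag{6}$$
and $\mathcal E(\mathbf b,a)=\frac12\{\Phi(-z-a')+\Phi(-z+a')\}$ for some $a'\ge0$. This is at least $\Phi(-z)$ if $z\ge0$, and at least $1/2$ otherwise. So we may take $a=0$. Substituting $1=3\mathbf b^T\mathbf V\mathbf b$ in (6) and maximizing gives the other two limits. Multiplying $\mathbf b$ by a positive constant does not change the classifier (2).

*(b)* Let $N_k=\sum_{m:k\in\mathcal S_m}\nu_m$, and train on a fraction $1/\gamma$ of each group. As in the classical calculation [15], $\hat{\boldsymbol\mu}_k^T\boldsymbol\mu_k\to\theta_k$ and $\|\hat{\boldsymbol\mu}_k\|_2^2\to\theta_k+\gamma\pi_k/N_k$ in probability. The limiting error is therefore
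$$\Phi\Big(-\sum_k\beta_k\theta_k\Big/\Big\{\sum_k\beta_k^2(\theta_k+\gamma\pi_k/N_k)\Big\}^{1/2}\Big).$$
Take $\gamma=3$ and $\beta_k=\sum_{m:k\in\mathcal S_m}b_m$, with the optimal $\mathbf b$ for $\mathcal N$. Then $\sum\beta_k\theta_k=\mathbf b^T\mathbf u$ and $\sum\beta_k^2\theta_k=\mathbf b^T\boldsymbol\Theta\mathbf b$. By the Cauchy–Schwarz inequality,
$$\sum_k\frac{\pi_k\beta_k^2}{N_k}\le\sum_k\pi_k\sum_{m:k\in\mathcal S_m}\frac{b_m^2}{\nu_m}=\mathbf b^T\mathbf V\mathbf b,$$
with equality if $K=1$. This proves (b).

For the minimax property when $K=1$, give $\boldsymbol\mu$ a uniform direction. The posterior probability of $y_0=y$ is proportional to an increasing function of $\|\sum_iy_i\mathbf x_i+y\mathbf x_0\|_2$. The mean-difference rule with $\beta_1>0$ is thus a Bayes rule with constant risk, and so is minimax.

*(c)* The weights are $k^{-1/2}$ on the $k$ largest $U_i$. Lemma 2 applies with $b_1\to\phi(\Phi^{-1}(q))\sqrt{2/(3v_1q)}$. Substitute this in (6). ∎

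**Proof of Proposition 2.** The variables $(\rho^{[m]}-d_m)/\sqrt{2d_m}$ converge jointly in law to $\mathbf H$. By Skorokhod's representation we treat them as convergent. Expanding the square root gives, uniformly in $i\in I_m$,
$$\sqrt{D_i}=\sqrt{2d_m}+\tfrac12H_m-\tfrac{\sqrt3}2U_i+o(1).$$
After multiplication by $2/(\sqrt3\tilde L)$, the weights (1) become
$$\omega_i=(t_m+U_i')_+,\qquad t_m=t-s_m-H_m/\sqrt3,\qquad\|\boldsymbol\omega\|_2^2=p\kappa_p.$$
Here $\max|U_i'-U_i|\to0$ and $\kappa_p=4/(3p\tilde L^2)$. The $s_m$ are the non-random numbers $\frac2{\sqrt3}(\sqrt{2d_m}+\tilde\tau_m/\tilde L)$, shifted to have minimum zero. Pass to a subsequence on which $\kappa_p$ and every $s_m$ converge in $[0,\infty]$. Let $\kappa=\lim\kappa_p$, and let $\mathcal M$ contain the groups for which $\lim s_m$ is finite.

If $\kappa=0$, every $t_m\to-\infty$, since otherwise $\|\boldsymbol\omega\|_2^2/p$ would not tend to zero. Then $\sum_{i:\omega_i>0}e_i^2\to0$, and by (F) the error tends to $1/2$.

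If $\kappa>0$, then $\max_{I_m}\omega_i\le\|\boldsymbol\omega\|_2/\sqrt{n_m}+2\max|U_i'|=o(\|\boldsymbol\omega\|_2)$. So Lemma 2 applies to $\boldsymbol\omega/\|\boldsymbol\omega\|_2$.

Suppose $\kappa=\infty$. In each group the sample variance of the weights is at most that of the $U_i'$. Subtracting the mean weight gives $|\sum_{I_m}\omega_ie_i|\le O(\sqrt p)+o(\|\boldsymbol\omega\|_2)$. Hence $\mathbf b\to0$, and the error tends to $1/2$.

Finally suppose $0<\kappa<\infty$. As a function of $t$, the quantity $\|\boldsymbol\omega\|_2^2/p$ is nondecreasing and converges pointwise to the left side of (4). That function increases continuously and strictly from $0$ to $\infty$, so $t$ converges to the solution of (4). Since $\mathbb E[(t+G)_+G]=\Phi(t)$, the vector $\mathbf b$ of Lemma 2 converges to (3). ∎

**Proof of Theorem 3.** We have $\Phi(t)\le\mathbb E[(t+G)_+G_+]\le\sqrt{\psi(t)/2}$, with equality throughout exactly when $t=0$. Hence the vector (3) satisfies
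$$3\mathbf b^T\mathbf V\mathbf b=\frac2\kappa\sum_{m\in\mathcal M}\nu_m\Phi(t_m)^2\le1,\tag{7}$$
with equality exactly when all $t_m=0$.

*(a)* Choose $m$ with $\Delta_m=\Delta_0$. Take $\tilde L=\sqrt{8/(3n_m)}$, $\tilde\tau_m=0$, and $\tilde\tau_l=p\tilde L$ for $l\ne m$. In the proof of Proposition 2 we then have $\mathcal M=\{m\}$ and $\kappa=\nu_m/2$, so $t_m=0$. Now apply (6) and (7).

For (b) and (c), choose parameters whose errors approach $\liminf R_p(\mathcal I)$ along a subsequence, and apply Proposition 2. Both claims hold if the limit is $1/2$. So assume that it is $\mathbb E\,\Phi(-z(\mathbf b))$, with $\mathbf b$ given by (3).

*(b)* If $|\mathcal M|=1$, then (7) gives $z(\mathbf b)\le\Delta_0<\Delta_+$. Otherwise take distinct $m,l\in\mathcal M$. The patterns differ, so $\Sigma_{ml}<1$ and $t_m\ne t_l$ almost surely. Then (7) is strict, and $z(\mathbf b)<\Delta_+$ almost surely.

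*(c)* By enlarging $C$, we may assume that $\Lambda$ is large. Put $\Gamma=(\log\Lambda)^{1/4}$. Take $m,l\in\mathcal M$ with $\nu_m\ge\Lambda\nu_l$, and let
$$F=\log\frac{\nu_m\Phi(t_m)}{\nu_l\Phi(t_l)}.$$
We show that the two groups rarely have comparable influence:
$$\mathbb P(|F|\le\log\Gamma)=O(1/\Gamma).\tag{8}$$

Condition on the residuals $H_j-\Sigma_{jm}H_m$, and regard the $t_j$ as functions of $x=-H_m/\sqrt3$. The conditional density of $x$ is less than one. Let $q_j$ be proportional to $\nu_j\psi'(t_j)$, with $\sum_{j\in\mathcal M}q_j=1$. Differentiating (4) in $x$ gives
$$\dot t_j=\Sigma_{jm}-\sum_{j'\in\mathcal M}q_{j'}\Sigma_{j'm}.$$
With $\delta=\min_{j\ne j'}(1-\Sigma_{jj'})>0$, it follows that
$$\dot t_m\ge\delta(1-q_m),\qquad\dot t_m-\dot t_l\ge\delta.$$

Suppose $|F|\le\log\Gamma$. Then $\Phi(t_m)\le(\Gamma/\Lambda)\Phi(t_l)$, so $t_m<t_l$ and $t_m\le\Phi^{-1}(\Gamma/\Lambda)$. Since $\Phi$ is log-concave, $\ell=\phi/\Phi$ is decreasing, and
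$$\psi'(t)/\Phi(t)=2\int_0^\infty\Phi(t-z)/\Phi(t)\,dz$$
is increasing. The second fact gives $q_m/q_l\le e^F$, and so $1-q_m\ge1/(1+e^F)$. Also $\ell(t_m)\ge-t_m\ge\sqrt{\log\Lambda}=\Gamma^2$ for large $\Lambda$. Therefore
$$\dot F=\{\ell(t_m)-\ell(t_l)\}\dot t_m+\ell(t_l)(\dot t_m-\dot t_l)\ge\delta(1-q_m)\ell(t_m)\ge\frac{\delta\Gamma^2}{1+e^F}.$$
Since $\dot F>0$ throughout $\{x:|F|\le\log\Gamma\}$, this set is an interval. On it, $F+e^F$ has derivative at least $\delta\Gamma^2$ and varies by at most $2\log\Gamma+\Gamma\le2\Gamma$. The interval has length at most $2/(\delta\Gamma)$, which proves (8).

By a union bound, with probability $1-O(1/\Gamma)$ there is a group $m$ for which $\nu_m\Phi(t_m)$ exceeds all the others by a factor $\Gamma$. Then (3) gives $b_l/b_m=O(1/\Gamma)$ for all $l\ne m$. The entries of $\mathbf b$ and $\boldsymbol\Theta$ are nonnegative, so (7) gives $\mathbf b^T\boldsymbol\Theta\mathbf b+1\ge b_m^2(u_m+3v_m)$. Thus
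$$z(\mathbf b)\le\Delta_m+\sum_{l\ne m}\frac{b_l}{b_m}\frac{u_l}{\sqrt{u_m}}\le\Delta_0+O(1/\Gamma).$$
The implied constants depend only on the patterns, the $\pi_k$ and the $\theta_k$. Taking expectations in (6) completes the proof. ∎

**Proof of Corollary 1.** Choose $K\ge3$ with $\Phi(-\epsilon\sqrt{K-1})<\epsilon$. Let $\pi_k=1/K$, $\theta_1=0$, and $\theta_k=\epsilon^2$ for $k\ge2$. Take $\mathcal S_1=\{1,\dots,K\}$ with $\nu_1=1/\Lambda$, and $\mathcal S_m=\{1,m\}$ with $\nu_m=\Lambda^m$ for $2\le m\le K$.

Then $\Delta_m\le\epsilon$ for $m\ge2$, and $\Delta_1\to0$ as $\Lambda\to\infty$. Since $\Phi(-\epsilon)\ge1/2-\epsilon/2$, Theorem 3(c) gives $\liminf R_p(\mathcal I)\ge1/2-\epsilon$ for large $\Lambda$.

By Theorem 1(c) and (6), the classifier (2) with $\mathbf b=(0,1,\dots,1)^T$ has limiting error
$$\Phi\Big(-(K-1)\epsilon^2\Big/\Big\{(K-1)\epsilon^2+3\sum_{m\ge2}v_m\Big\}^{1/2}\Big).$$
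This tends to $\Phi(-\epsilon\sqrt{K-1})<\epsilon$ as $\Lambda\to\infty$. Any sufficiently large fixed $\Lambda$ gives the required model. ∎
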